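# On the Regret of Preference-based Linear Contextual Bandits with Knapsacks: A Proof without Queue Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Liu (2025) on preference-based stochastic linear contextual bandits with knapsacks (PbLinCBwK). The theorem states that an optimistic and a randomized primal-dual algorithm both have regret $O((\kappa+\frac{\nu^*}{\delta b})\sqrt T\log T)$ whenever the budget is $B=\Omega(\sqrt T)$. The original proof controls the stopping time through an exponential tail bound on a virtual queue. We never bound the queue. Instead, we use a Lyapunov function with bounded slope, whose terminal value cancels between the regret before and after stopping. Randomized exploration is handled by an elementary fact: a sufficiently wide Gaussian perturbation preserves, in expectation, at least one seventh of every action's suboptimality gap. The proof covers both algorithms and every $B>0$.

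## 1 Introduction

In PbLinCBwK, a learner sees a context, plays two actions, pays for both, and observes which one is preferred. Play ends after $T$ rounds or when the budget $B=bT$ runs out. Liu (2025) proposed two algorithms for this problem. Both price the resource at $Q_t/V$, where the virtual queue $Q_t$ tracks overspending and $V=b\sqrt T$.

This price is never projected onto a bounded interval, which causes two difficulties. A long queue signals that play may stop early, and it also magnifies the errors in the sampled costs. The analysis of Liu (2025) uses one drift argument for the regret and a second for the queue, followed by an exponential-moment theorem of the type of Hajek (1982) and an auxiliary stopping time. For randomized exploration it also uses a change of measure and a worst-case parameter in a confidence ellipsoid.

### Main Contributions

We prove the same theorem with a single drift inequality. The proof rests on two observations.

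- **The price can be capped in the analysis alone (Lemma 5).** The one-round inequality at price $Q_t/V$ implies the one we need at price $\min(Q_t/V,\Lambda)$, where $\Lambda=1+\nu^*/(\delta b)$. Cost errors are then multiplied by at most $\Lambda$, however long the queue is. The matching Lyapunov function also pays for early stopping.
- **Gaussian perturbations preserve gaps (Lemma 3).** Applying this fact to the sampled costs and then to the sampled rewards gives the one-round inequality for the randomized algorithm.

Beyond textbook facts, the only result we quote is the self-normalized inequality of Abbasi-Yadkori et al. (2011), and it is used only for the confidence sets.

The argument also settles two points in the original proof. The last displays of its Appendices D.5 and E.5 contain the product of $\kappa$ and $\nu^*/(\delta b)$, whereas we obtain the sum stated in its theorem. It also treats the estimated costs as bounded, which fails for Gaussian samples and is not needed here.

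### Related Work

The closest analyses are those of Liu (2025) and, for numerical reward feedback, Guo and Liu (2025). They follow the drift-plus-penalty method (Neely, 2010). Comparing with a strictly feasible policy when the queue is long is standard in this method, where it serves to bound the queue (Yu et al., 2017; Liu et al., 2021). We use that comparison to justify the cap. Charging early stopping to a fixed price of order $\nu^*/b$ is also known (Agrawal and Devanur, 2016; Balseiro et al., 2023). Our Lyapunov function is a one-sided version of the loss of Huber (1964).

Several recent papers study different algorithms under numerical feedback. Sarkar and Sinha (2026) give a compact analysis without hard stopping. Their algorithm uses the derivative of a general Lyapunov function as its price, and their analysis bounds moments of the queue. Guo et al. (2025) and Ben Yahmed (2026) design algorithms that do not need strict feasibility. We are not aware of another proof of the theorem considered here.

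On the exploration side, our treatment of the optimistic rule is the one-arm exchange argument of Di et al. (2024) and Liu (2025). The constant probability of optimism behind Lemma 3 comes from Agrawal and Goyal (2013) and Abeille and Lazaric (2017), and Russo (2019) combines it with Markov's inequality. We apply that combination to the gap of a fixed action. In this form it can be iterated, which handles two actions that share a cost sample.

## 2 Preference-based Stochastic Linear Contextual Bandits with Knapsacks

We use the model of Liu (2025), with a countable context set $\mathcal C$ and a finite action set $\mathcal A$. In round $t$, the learner observes $c_t$ and chooses $x_t,y_t\in\mathcal A$. It earns the two rewards without observing them, and it pays and observes the costs $\mathcal W(c_t,x_t)$ and $\mathcal W(c_t,y_t)$.

**Assumption 1.** *Rewards and costs have conditional means $r(c,x)=\langle\theta^*,\phi(c,x)\rangle$ and $w(c,x)=\langle\omega^*,\psi(c,x)\rangle$. The features $\phi,\psi\in\mathbb R^d$ are known, and $\theta^*,\omega^*$ are unknown.*

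**Assumption 2.** *The contexts are i.i.d., $r,w\in[0,1]$, $\|\phi\|,\|\psi\|\le1$, and $\|\theta^*\|,\|\omega^*\|\le d$. The noise in each cost observation is zero-mean and 1-subGaussian given everything that precedes it.*

**Preference reward model:** The learner also sees a bit $o_t$, which equals 1 with conditional probability $\sigma(r(c_t,x_t)-r(c_t,y_t))$, where $\sigma(z)=1/(1+e^{-z})$. The associated curvature constant is
$$\kappa=\sup_{\|\theta\|\le d,\ \|\phi\|\le 1}1/\dot\sigma(\langle\theta,\phi\rangle)=1/\dot\sigma(d)\ge4 .$$

Write $r_t,w_t\in[0,2]$ for the total mean reward and mean cost of the pair $(x_t,y_t)$, and $W_t$ for its total realized cost. The stopping time $\tau$ is the first $t\le T$ with $\sum_{s\le t}W_s\ge B$, or $T$ if there is none. For notational convenience the algorithms run until round $T$, but only rewards up to round $\tau$ count.

Let $\mathcal H_t$ be the full history before $c_t$ is drawn, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. Note that $\{\tau\ge t\}\in\mathcal H_t$.

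## 3 Algorithm Design

We recall the two algorithms of Liu (2025). Abbreviate $\phi_t(x)=\phi(c_t,x)$ and $\psi_t(x)=\psi(c_t,x)$, and put
$$\phi_t^-=\phi_t(x_t)-\phi_t(y_t),\qquad \psi_t^+=\psi_t(x_t)+\psi_t(y_t).$$

**Parameters Estimation:** The estimates $\hat\theta_t$ and $\hat\omega_t$ minimize, over the ball of radius $d$, the penalized negative log-likelihoods
$$-\sum_{s<t}\log\sigma\big((2o_s-1)\langle\theta,\phi_s^-\rangle\big)+\tfrac12\|\theta\|^2,\qquad
\tfrac12\sum_{s<t}\sum_{a=x_s,y_s}\big(\langle\omega,\psi_s(a)\rangle-\mathcal W(c_s,a)\big)^2+\tfrac12\|\omega\|^2 .$$
The covariance matrices and confidence radii are
$$\Sigma_t=\kappa I+\sum_{s<t}\phi_s^-(\phi_s^-)^\top,\qquad \beta_t^r=2\kappa d+2\kappa\sqrt{4\log T+2d\log(1+t/(\kappa d))},$$
$$\Psi_t=I+\sum_{s<t}\sum_{a=x_s,y_s}\psi_s(a)\psi_s(a)^\top,\qquad \beta_t^w=d+\sqrt{4\log T+2d\log(1+t/d)} .$$

The following standard lemma is proved in Appendix A.1.

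**Lemma 1.** *The $\mathcal H_t$-measurable event*
$$\mathcal E_t=\{\|\hat\theta_t-\theta^*\|_{\Sigma_t}\le\beta_t^r,\ \ \|\hat\omega_t-\omega^*\|_{\Psi_t}\le\beta_t^w\}$$
*has probability at least $1-2/T^2$.*

**Budget Pacing:** Let $b=B/T$, $V=b\sqrt T$ and $Q_1=0$. Each algorithm uses the price $\lambda_t=Q_t/V$, forms an estimate $\widetilde W_t$ of the cost of its pair, and updates
$$Q_{t+1}=\max(Q_t+\widetilde W_t-b,\,0).\tag{1}$$

> **Algorithm 1 (Optimistic Duel Exploration).** Let $\tilde w_t(a)=\langle\hat\omega_t,\psi_t(a)\rangle-\beta_t^w\|\psi_t(a)\|_{\Psi_t^{-1}}$. Choose $(x_t,y_t)$ to maximize
> $$\langle\hat\theta_t,\phi_t(x)+\phi_t(y)\rangle+\beta_t^r\|\phi_t(x)-\phi_t(y)\|_{\Sigma_t^{-1}}-\lambda_t(\tilde w_t(x)+\tilde w_t(y)).$$
> Set $\widetilde W_t=\tilde w_t(x_t)+\tilde w_t(y_t)$.

> **Algorithm 2 (Randomized Duel Exploration).** Independently draw $\theta_t^0,\theta_t^1\sim\mathcal N(\hat\theta_t,(\beta_t^r)^2\Sigma_t^{-1})$ and $\omega_t\sim\mathcal N(\hat\omega_t,(\beta_t^w)^2\Psi_t^{-1})$. Let
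> $$s^i(a)=\langle\theta_t^i,\phi_t(a)\rangle-\lambda_t\langle\omega_t,\psi_t(a)\rangle .$$
> Choose $x_t$ to maximize $s^0$ and $y_t$ to maximize $s^1$, breaking ties by a fixed rule. Set $\widetilde W_t=\langle\omega_t,\psi_t^+\rangle$.

Where the main text of Liu (2025) is silent or differs from its appendix, we follow the appendix. The radii are those of its Appendices D.5 and E.5. The parameter range and the scaling of the penalty are those matching its Appendix F.1. Its pseudocode prints the radii unsquared in the Gaussian covariances, but its proof (Appendix E.1) squares them, and that is the version analyzed here.

## 4 Main Results

A stationary policy $\pi$ maps each context to a distribution over pairs of actions. Let $r(\pi),w(\pi)\in[0,2]$ be its expected reward and cost per round. The baseline is
$$\nu^*=\max\{r(\pi):w(\pi)\le b\},$$
attained by a policy $\pi^*$, and the regret is
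$$\mathrm{Regret}(T)=T\nu^*-\mathbb E\sum_{t\le\tau}r_t .$$
Using realized rewards in place of $r_t$ gives the same expectation, since $\{\tau\ge t\}\in\mathcal H_t$.

**Assumption 3.** *For some $\delta\in(0,1)$, there is a policy $\pi^0$ with $w(\pi^0)\le(1-\delta)b$.*

### 4.1 Regret Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1–3, for all $T\ge2$ and $B>0$, Algorithms 1 and 2 both satisfy*
$$\mathrm{Regret}(T)\le Cd^2\Big(\kappa+\frac{\nu^*}{\delta b}\Big)\sqrt T\log T .$$

This is Theorem 1 of Liu (2025), whose $O(\cdot)$ notation suppresses polynomial factors in $d$.

## 5 Proof of Theorem 1

If $B<\sqrt T$, then $\mathrm{Regret}(T)\le T\nu^*=(\nu^*/b)B\le(\nu^*/b)\sqrt T$. We therefore assume $B\ge\sqrt T$.

### 5.1 Regret Decomposition

Splitting at the stopping time gives
$$\mathrm{Regret}(T)=\underbrace{\mathbb E\sum_{t\le\tau}(\nu^*-r_t)}_{\text{before stopping}}+\underbrace{\nu^*\,\mathbb E[T-\tau]}_{\text{after stopping}} .\tag{2}$$

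We bound both terms using the estimation errors at the chosen actions. Define the widths
$$u_t=\|\phi_t^-\|_{\Sigma_t^{-1}},\qquad v_t=\max_{a\in\{x_t,y_t\}}\|\psi_t(a)\|_{\Psi_t^{-1}}.$$
Put $N_t=1$ for Algorithm 1, and for Algorithm 2 put
$$N_t=\max\big\{1,\ \|\theta_t^0-\theta_t^1\|_{\Sigma_t}/\beta_t^r,\ \|\omega_t-\hat\omega_t\|_{\Psi_t}/\beta_t^w\big\}.$$
The reward error, the cost error and the accumulated cost noise are
$$e_t^r=49\beta_t^rN_tu_t+2\cdot\mathbb I(\mathcal E_t^c),\qquad e_t^w=14\beta_t^wN_tv_t+4d\cdot\mathbb I(\mathcal E_t^c),\qquad M=\max_{n\le T}\Big|\sum_{t\le n}(W_t-w_t)\Big| .$$
The next lemma collects routine bounds on these quantities. Its proof is in Appendix A.2.

**Lemma 2.** *Under both algorithms, $|\widetilde W_t-w_t|\le e_t^w$ and $\mathbb EM\le3\sqrt T$. Moreover, with absolute implied constants,*
$$\mathrm{Err}^r:=\mathbb E\sum_{t\le T}e_t^r=O(\kappa d^2\sqrt T\log T),\qquad \mathrm{Err}^w:=\mathbb E\sum_{t\le T}e_t^w=O(d^2\sqrt T\log T).$$

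### 5.2 Regret via Lyapunov Drift Analysis

For a function $f:\mathcal A\to\mathbb R$, let $\mathrm{gap}_f(a)=\max f-f(a)\ge0$.

**Lemma 3.** *Fix $f:\mathcal A\to\mathbb R$ and $\chi:\mathcal A\to\mathbb R^d$. Let $g=f+\langle\xi,\chi\rangle$, where $\xi\sim\mathcal N(m,\beta^2A^{-1})$, $A\succ0$ and $\|m\|_A\le\beta$. Then every fixed action $a$ satisfies*
$$\mathrm{gap}_f(a)\le7\,\mathbb E\,\mathrm{gap}_g(a).$$

*Proof.* Let $a^*$ maximize $f$, and put $h=\chi(a^*)-\chi(a)$. Then
$$\mathrm{gap}_g(a)\ge g(a^*)-g(a)=\mathrm{gap}_f(a)+\langle\xi,h\rangle .$$
The Gaussian variable $\langle\xi,h\rangle$ has standard deviation $\beta\|h\|_{A^{-1}}$ and mean at least $-\beta\|h\|_{A^{-1}}$. So it is nonnegative with probability at least $\mathbb P(\mathcal N(0,1)\ge1)>1/7$. Since $\mathrm{gap}_g(a)\ge0$ always, the claim follows. ∎

We now show that both algorithms nearly maximize the true Lagrangian
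$$f_t(a)=r(c_t,a)-\lambda_tw(c_t,a).$$

**Lemma 4.** *Under Algorithms 1 and 2,*
$$\mathbb E_t[\mathrm{gap}_{f_t}(x_t)+\mathrm{gap}_{f_t}(y_t)]\le\mathbb E_t[e_t^r+\lambda_te_t^w].$$

*Proof.* Condition on $\mathcal H_t$ and $c_t$, and drop $t$ and $c_t$ from the notation. The two gaps sum to at most $2+2\lambda$, which settles the case where $\mathcal E$ fails. Assume that $\mathcal E$ holds.

*Algorithm 1.* For every action $a$,
$$\begin{aligned}
f(a)-r(y)&\le\langle\hat\theta,\phi(a)-\phi(y)\rangle+\beta^r\|\phi(a)-\phi(y)\|_{\Sigma^{-1}}-\lambda\tilde w(a)\\
&\le\langle\hat\theta,\phi^-\rangle+\beta^ru-\lambda\tilde w(x)\\
&\le f(x)-r(y)+2\beta^ru+2\lambda\beta^wv .
\end{aligned}$$
The first and third steps use $\mathcal E$. The second holds because $(x,y)$ scores at least as high as $(a,y)$. Hence $\mathrm{gap}_f(x)\le2\beta^ru+2\lambda\beta^wv$, and the same holds for $y$ by symmetry.

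*Algorithm 2.* Let $g=r-\lambda\langle\omega,\psi\rangle$ be the score with true rewards and sampled costs. Then
$$g=f+\langle\omega-\omega^*,-\lambda\psi\rangle,\qquad s^i=g+\langle\theta^i-\theta^*,\phi\rangle .$$
On $\mathcal E$, Lemma 3 applies to each of these perturbations.

For the first, it gives
$$\mathrm{gap}_f(a)\le7\big(\mathbb E[\max g]-r(a)+\lambda\langle\hat\omega,\psi(a)\rangle\big)\qquad\text{for all }a .$$
Both sides are nonrandom functions of $a$. We may therefore substitute $a=x$ and $a=y$, add, and take expectations:
$$\mathbb E[\mathrm{gap}_f(x)+\mathrm{gap}_f(y)]\le7\,\mathbb E[\mathrm{gap}_g(x)+\mathrm{gap}_g(y)]+7\lambda\,\mathbb E\langle\hat\omega-\omega,\psi^+\rangle .\tag{3}$$

For the second, condition on $(\omega,\theta^1)$. This fixes $g$ and $y$ and leaves the law of $\theta^0$ unchanged, so Lemma 3 yields $\mathbb E\,\mathrm{gap}_g(y)\le7\,\mathbb E[s^0(x)-s^0(y)]$. Likewise, $\mathbb E\,\mathrm{gap}_g(x)\le7\,\mathbb E[s^1(y)-s^1(x)]$. The sampled costs cancel in the sum:
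$$\mathbb E[\mathrm{gap}_g(x)+\mathrm{gap}_g(y)]\le7\,\mathbb E\langle\theta^0-\theta^1,\phi^-\rangle .\tag{4}$$
By (3), (4) and Cauchy–Schwarz, the left side of (3) is at most $\mathbb E[49\beta^rNu+14\lambda\beta^wNv]$. ∎

From here on, the two algorithms are treated together. Define the Lyapunov function
$$L(q)=\max_{0\le z\le\Lambda}\Big(zq-\frac{Vz^2}{2}\Big),\qquad\text{where }\Lambda=1+\frac{\nu^*}{\delta b}.\tag{5}$$
It vanishes for $q\le0$, and $L'(q)=\min(q/V,\Lambda)$ for $q\ge0$. Thus $L$ is nondecreasing and $\Lambda$-Lipschitz, and $L'$ is $(1/V)$-Lipschitz.

**Lemma 5.** *Under Algorithms 1 and 2,*
$$\mathbb E_t\big[\nu^*-r_t+L(Q_{t+1})-L(Q_t)\big]\le\mathbb E_t\Big[e_t^r+2\Lambda e_t^w+\frac{w_t+2b}{V}\Big].$$

*Proof.* To cover very large budgets as well, let $\bar b=\min(b,4)$. Then
$$w(\pi^*)\le\bar b\qquad\text{and}\qquad\nu^*\le\Lambda(\bar b-w(\pi^0)).\tag{6}$$
For $b\le4$ this follows from feasibility and Assumption 3. For $b>4$ it follows from $\nu^*,w(\pi^*),w(\pi^0)\le2$ and $\Lambda\ge1$.

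Put $X=\mathbb E_t[r_t+e_t^r]\ge0$ and $Y=\mathbb E_t[w_t-e_t^w]$. Since $c_t$ is independent of $\mathcal H_t$, every policy satisfies $r(\pi)-\lambda_tw(\pi)\le2\,\mathbb E_t\max f_t$. Lemma 4 therefore gives
$$r(\pi)+\lambda_t(Y-w(\pi))\le X\qquad\text{for every }\pi .\tag{7}$$
We claim that the capped price $\mu_t=L'(Q_t)=\min(\lambda_t,\Lambda)$ satisfies
$$\nu^*+\mu_t(Y-\bar b)\le X .\tag{8}$$
If $\lambda_t\le\Lambda$, use (7) with $\pi^*$. If $\lambda_t>\Lambda$, use (6) and then (7) with $\pi^0$, recalling that $r(\pi^0)\ge0$:
$$\nu^*+\Lambda(Y-\bar b)\le\Lambda(Y-w(\pi^0))\le\frac{\Lambda}{\lambda_t}X\le X .$$

Next, (1), the bound $|\widetilde W_t-w_t|\le e_t^w$ and the properties of $L$ give
$$\begin{aligned}
L(Q_{t+1})=L(Q_t+\widetilde W_t-b)&\le L(Q_t+w_t-\bar b)+\Lambda e_t^w\\
&\le L(Q_t)+\mu_t(w_t-\bar b)+\frac{(w_t-\bar b)^2}{2V}+\Lambda e_t^w .
\end{aligned}$$
Here $(w_t-\bar b)^2\le w_t^2+\bar b^2\le2w_t+4b$. Take $\mathbb E_t$, add (8), and use $\mu_t\le\Lambda$. ∎

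### 5.3 Regret Before Stopping

We sum the drift inequality and keep the terminal value of $L$.

**Lemma 6.** *Under Algorithms 1 and 2,*
$$\mathbb E\sum_{t\le\tau}(\nu^*-r_t)\le-\mathbb EL(Q_{\tau+1})+\mathrm{Err}^r+2\Lambda\,\mathrm{Err}^w+8\sqrt T .$$

*Proof.* Multiply Lemma 5 by the $\mathcal H_t$-measurable indicator $\mathbb I(\tau\ge t)$, take expectations, and sum over $t$. The Lyapunov terms telescope, with $L(Q_1)=0$. Since $\sum_{t<\tau}W_t<B$, we have $\sum_{t\le\tau}w_t\le B+M+2$. Using $B\ge\sqrt T$,
$$\mathbb E\sum_{t\le\tau}\frac{w_t+2b}{V}\le\frac{3B+3\sqrt T+2}{V}\le\frac{8B}{V}=8\sqrt T .\qquad∎$$

### 5.4 Regret After Stopping

The same terminal value now appears with the opposite sign.

**Lemma 7.** *Under Algorithms 1 and 2,*
$$\nu^*\,\mathbb E[T-\tau]\le\mathbb EL(Q_{\tau+1})+\Lambda\,\mathrm{Err}^w+4\Lambda\sqrt T .$$

*Proof.* By (1), $Q_{\tau+1}\ge\sum_{t\le\tau}(\widetilde W_t-b)$. If $\tau<T$, the budget $bT$ has been spent, so
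$$b(T-\tau)\le\sum_{t\le\tau}(W_t-b)\le Q_{\tau+1}+\sum_{t\le T}e_t^w+M .$$
The outer inequality is trivial if $\tau=T$. Multiply it by $z=\nu^*/b\le\Lambda$. By (5) and $\nu^*\le2$,
$$zQ_{\tau+1}\le L(Q_{\tau+1})+\frac{Vz^2}{2}=L(Q_{\tau+1})+\frac{\nu^*z\sqrt T}{2}\le L(Q_{\tau+1})+\Lambda\sqrt T .$$
Take expectations and use $\mathbb EM\le3\sqrt T$. ∎

**Proving Theorem 1:** Insert Lemmas 6 and 7 into (2). The term $\mathbb EL(Q_{\tau+1})$ is finite, because $L$ is Lipschitz and each $\widetilde W_t$ is integrable. It cancels, leaving
$$\mathrm{Regret}(T)\le\mathrm{Err}^r+3\Lambda\,\mathrm{Err}^w+12\Lambda\sqrt T .$$
Lemma 2 and $\Lambda\le\kappa+\nu^*/(\delta b)$ complete the proof. ∎

## 6 Conclusions

The regret bound for PbLinCBwK does not require showing that the virtual queue stays short. Strict feasibility allows the analysis to cap the price, and the resulting Lyapunov function absorbs the loss from early stopping. Lemmas 5–7 use the exploration rule only through Lemma 4 and the bound $|\widetilde W_t-w_t|\le e_t^w$. They therefore apply to any rule that satisfies these two inequalities with nonnegative integrable errors.

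## REFERENCE

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Abeille, M. and Lazaric, A. (2017). Linear Thompson sampling revisited. In *AISTATS*.

Agrawal, S. and Devanur, N. (2016). Linear contextual bandits with knapsacks. In *NeurIPS*.

Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. In *ICML*.

Balseiro, S., Lu, H., and Mirrokni, V. (2023). The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 71(1).

Ben Yahmed, A. (2026). Improved regret bounds for stochastic contextual bandits with general constraints. *arXiv:2612.35010*.

Di, Q., Jin, T., Wu, Y., Zhao, H., Farnoud, F., and Gu, Q. (2024). Variance-aware regret bounds for stochastic contextual dueling bandits. In *ICLR*.

Guo, H. and Liu, X. (2025). On stochastic contextual bandits with knapsacks in small budget regime. In *ICLR*.

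Guo, H., Zu, L., and Liu, X. (2025). Triple-optimistic learning for stochastic contextual bandits with general constraints. In *ICML*.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3).

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1).

Liu, X. (2025). On preference-based stochastic linear contextual bandits with knapsacks. In *AISTATS*, PMLR 258.

Liu, X., Li, B., Shi, P., and Ying, L. (2021). An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. In *NeurIPS*.

Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Russo, D. (2019). Worst-case regret bounds for exploration via randomized value functions. In *NeurIPS*.

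Sarkar, D. and Sinha, A. (2026). A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. *arXiv:2602.05019*.

Yu, H., Neely, M. J., and Wei, X. (2017). Online convex optimization with stochastic constraints. In *NeurIPS*.

## Appendix

## A Supporting Lemmas

The arguments below are standard for linear and logistic bandits, and are included to keep the proof self-contained. Both use the following bounds, which come from the AM–GM inequality for eigenvalues:
$$\log\frac{\det\Sigma_{t+1}}{\det\Sigma_1}\le d\log\Big(1+\frac{4t}{\kappa d}\Big),\qquad\log\det\Psi_{t+1}\le d\log\Big(1+\frac{2t}{d}\Big).\tag{9}$$

### A.1 Proof of Lemma 1

**Lemma 8** (Theorem 1 in Abbasi-Yadkori et al. (2011))**.** *Let $(\mathcal F_s)$ be a filtration. Let $Z_s\in\mathbb R^d$ be $\mathcal F_{s-1}$-measurable, and let $\eta_s$ be $\mathcal F_s$-measurable and $R$-subGaussian given $\mathcal F_{s-1}$. Fix $A_0\succ0$ and $p\in(0,1)$, and put $A_n=A_0+\sum_{s\le n}Z_sZ_s^\top$. With probability at least $1-p$, for all $n\ge0$,*
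$$\Big\|\sum_{s\le n}\eta_sZ_s\Big\|_{A_n^{-1}}^2\le R^2\Big(2\log\frac1p+\log\frac{\det A_n}{\det A_0}\Big).$$

Apply this with $p=T^{-2}$ to
$$S^r=\sum_{s<t}\big(o_s-\sigma(\langle\theta^*,\phi_s^-\rangle)\big)\phi_s^-,\qquad S^w=\sum_{s<t}\sum_{a=x_s,y_s}\big(\mathcal W(c_s,a)-w(c_s,a)\big)\psi_s(a),$$
taking $R=1/2$ and $R=1$ respectively. Use (9) and $\log(1+kx)\le k\log(1+x)$ for $k\ge1$. With probability at least $1-2/T^2$, we obtain
$$2\kappa\big(\|S^r\|_{\Sigma_t^{-1}}+d\big)\le\beta_t^r\qquad\text{and}\qquad\|S^w\|_{\Psi_t^{-1}}+d\le\beta_t^w .$$
We show that these two inequalities imply $\mathcal E_t$.

*Costs.* Let $h=\hat\omega_t-\omega^*$. By first-order optimality over the ball, the gradient of the objective at $\hat\omega_t$ has nonpositive inner product with $h$. That is,
$$\|h\|_{\Psi_t}^2\le\langle S^w-\omega^*,h\rangle\le\big(\|S^w\|_{\Psi_t^{-1}}+d\big)\|h\|_{\Psi_t}.$$
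Hence $\|h\|_{\Psi_t}\le\beta_t^w$.

*Rewards.* We have $|\langle\theta^*,\phi_s^-\rangle|\le1$ and $|\langle\hat\theta_t,\phi_s^-\rangle|\le2d$. Since $\dot\sigma$ is even and decreasing on $[0,\infty)$, the average slope of $\sigma$ between these two points is at least
$$\int_0^1\dot\sigma\big(1+(2d-1)z\big)\,dz=\frac1{2d-1}\int_1^{2d}\dot\sigma\ \ge\ \frac{(d-1)+1/2}{(2d-1)\kappa}=\frac1{2\kappa}.$$
Here we used $\dot\sigma\ge1/\kappa$ on $[1,d]$ and $\dot\sigma(d+z)\ge e^{-z}/\kappa$ for $z\in[0,1]$. The latter follows from $|\ddot\sigma|\le\dot\sigma$. With $h=\hat\theta_t-\theta^*$, this slope bound and first-order optimality give
$$\frac{\|h\|_{\Sigma_t}^2}{2\kappa}\le\|h\|^2+\sum_{s<t}\big(\sigma(\langle\hat\theta_t,\phi_s^-\rangle)-\sigma(\langle\theta^*,\phi_s^-\rangle)\big)\langle h,\phi_s^-\rangle\le\langle S^r-\theta^*,h\rangle .$$
Hence $\|h\|_{\Sigma_t}\le2\kappa(\|S^r\|_{\Sigma_t^{-1}}+d)\le\beta_t^r$. ∎

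### A.2 Proof of Lemma 2

*Cost estimates.* Under both algorithms, $|\widetilde W_t-\langle\hat\omega_t,\psi_t^+\rangle|\le2\beta_t^wN_tv_t$. Also, $|\langle\hat\omega_t-\omega^*,\psi_t^+\rangle|$ is at most $2\beta_t^wv_t$ on $\mathcal E_t$ and at most $4d$ always. Therefore $|\widetilde W_t-w_t|\le e_t^w$.

*Noise.* The $2T$ cost noises are martingale differences of variance at most 1. Doob's $L^2$ inequality gives $\mathbb EM\le2\sqrt{2T}\le3\sqrt T$.

*Error sums.* We have $u_t,v_t\le1$, and
$$\det\Sigma_{t+1}=(1+u_t^2)\det\Sigma_t,\qquad\det\Psi_{t+1}\ge(1+v_t^2)\det\Psi_t .$$
Since $x\le2\log(1+x)$ on $[0,1]$, (9) shows that $\sum_{t\le T}u_t^2$ and $\sum_{t\le T}v_t^2$ are each at most $2d\log(1+2T)$. Gaussian second moments give $\mathbb EN_t^2\le1+2d+d\le4d$. By Cauchy–Schwarz,
$$\max\Big\{\mathbb E\sum_{t\le T}N_tu_t,\ \ \mathbb E\sum_{t\le T}N_tv_t\Big\}\le d\sqrt{8T\log(1+2T)} .$$
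Finally, $\beta_t^w=O(d\sqrt{\log T})$ and $\beta_t^r\le2\kappa\beta_t^w$ for $t\le T$, and $\sum_{t\le T}\mathbb P(\mathcal E_t^c)\le2/T$ by Lemma 1. Substituting into the definitions of $e_t^r$ and $e_t^w$ gives the stated bounds. ∎
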